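# Quantum state tomography with non-instantaneous measurements and unknown dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomography from continuous measurement records normally requires a model of the Hamiltonian and of the decoherence acting during the measurement. We show that, for diffusive records, this model can be dispensed with. We assume known measurement operators and a bound $\Lambda$ on the norm of an otherwise unknown, time-independent Lindblad generator. The generator may involve a hidden environment of any finite dimension, initially correlated with the system. The measurement operators assign to each observable an order $k$ and a coefficient $\kappa$. For finite $k$ and any $\Lambda'>\Lambda$, an explicit estimator based on $N$ records is asymptotically Gaussian, with negligible bias and variance $\kappa(2\Lambda'\log N/\pi)^k/(k!\,N)$. When $\Lambda$ exceeds a threshold $\Lambda_0$ proportional to the measurement rate, the limit $\Lambda'\to\Lambda$ of this variance is minimax optimal up to a factor $(1-\Lambda_0/\Lambda)^k$, and observables of infinite order are not identifiable. We then consider qubits monitored along the three Pauli axes at rate $\gamma$, inside an arbitrarily large network with unknown, time-independent, few-body dynamics of local strength $J\ge\gamma$. A Pauli string of weight $k$ is estimated to accuracy $\epsilon$ from $\epsilon^{-2}[c\,(J/\gamma)(1+k^{-1}\log\epsilon^{-1})^2]^k$ records. For $J\ge288\gamma$ this is optimal in the worst case, up to the constant $c$.

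## I. Introduction

A quantum state $\rho$ is inferred from many repetitions of a measurement whose action is supposed to be known. When the measurement is a continuous record, its action includes everything that happens to the system while the record is taken. Six *et al.* [1] showed that the likelihood of $N$ records is then proportional to $\prod_n\mathrm{Tr}(\rho E^{(n)})$, where $E^{(n)}$ solves an adjoint quantum filter. They derived from it a maximum-likelihood (MaxLike) estimate and an error bar for each observable. Like other continuous-measurement protocols [2,3], this one needs the correct dynamics. The dynamics can be calibrated within a prescribed family [4,5], but an effect omitted from the family can leave a bias that does not decrease with $N$.

It was observed in [1] that the reconstruction tolerates an unmodelled photon injection occurring late enough in the record. The authors attributed this to the weight carried by early outcomes, and suggested that it provides robustness to model errors. We ask how far this idea can be taken. What can be learned about $\rho$ with no model of the dynamics, and at what statistical cost?

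Keeping only the beginning of each record gives a mean squared error $N^{-2/(k+2)}$ for an observable that first appears in the $k$-point correlations of the signal. We show that, for a bounded time-independent generator, the right use of the later signal reduces this to order $(\log N)^k/N$. The estimator has an explicit asymptotic confidence interval, valid uniformly over states and dynamics. When the bound on the generator is large enough compared with the measurement rate, we prove a lower bound of the same order. Its constant matches ours as the ratio of these two rates grows. This lower bound persists when the dynamics is known and only the joint initial state of system and environment is not.

For many-body systems, the norm of the generator is extensive and must be replaced by its local strength. For qubits monitored along the three Pauli axes, we obtain sample counts that are independent of the system size and exponential only in the weight of the observable. This is the scaling of classical shadows [6], obtained without gates, without switching off the interactions, and without the calibration state used in robust shadows [7].

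Several ingredients are known. The correlation functions of diffusive records are given in [8,9], and correlations of sequential weak measurements were proposed for tomography in [10]. Extrapolation underlies error mitigation [11]. The closest use of it is [12], where polynomial interpolation in time learns a local generator from trusted states and instantaneous measurements, with a polylogarithmic overhead. Logarithmic risks with exact constants are classical for analytic functions [13]. What we add is the optimal extrapolation in several time variables, the criterion deciding which observables it reaches, and physical environments showing that no other use of the records does better.

Section II treats bounded generators and returns to the fluorescence setting of [1]. Section III treats many-body systems. The proofs are in the appendices.

## II. Bounded-rate setting

### A. Records and correlation functions

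A system $S$ of dimension $d$ is monitored from time $0$ by finitely many diffusive channels. Channel $\ell$ has coupling operator $L_\ell$ and efficiency $\eta_\ell$. We suppose that $C_\ell=\sqrt{\eta_\ell}L_\ell$ is known, and set
$$\mathcal C_\ell(X)=C_\ell X+XC_\ell^\dagger,\qquad \Gamma=4\sum_\ell\|C_\ell\|^2 .$$

A *model* consists of a finite-dimensional environment $B$, an initial state $\omega$ of $SB$, and a Lindblad generator $\mathcal L$ on $SB$. The generator includes the measurement-induced decoherence. This means that $\mathcal L-\sum_\ell\mathcal D[C_\ell]$ is again a Lindblad generator, where $\mathcal D[C]X=CXC^\dagger-\frac12\{C^\dagger C,X\}$. The record $y$ obeys
$$d\omega_t=\mathcal L\omega_t\,dt+\sum_\ell(\mathcal C_\ell\omega_t-m_\ell\,\omega_t)\,dW_\ell,\qquad dy_\ell=m_\ell\,dt+dW_\ell,\tag{1}$$
with $m_\ell=\mathrm{Tr}(\mathcal C_\ell\omega_t)$ and independent Wiener processes $W_\ell$. The target is $\rho=\mathrm{Tr}_B\,\omega$, and the data are $N$ independent records.

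Let $\mathfrak M_\Lambda$ be the class of time-independent models with $\|\mathcal L\|\le\Lambda$, for the norm induced by the trace norm. We include mixtures, in which $(B,\mathcal L,\omega)$ is drawn independently at each run from a fixed law and is not observed. The target is then the mean of $\mathrm{Tr}_B\,\omega$. The class thus covers unknown drives and decoherence, hidden neighbours, and parameters that fluctuate from run to run.

Take a word $\nu=(\nu_1,\dots,\nu_j)$ of channel labels and times $0=t_0<t_1<\dots<t_j$, with delays $s_i=t_i-t_{i-1}$. Define the correlation function and the iterated Itô integral
$$F_\nu=\mathrm{Tr}\big(\mathcal C_{\nu_j}e^{s_j\mathcal L}\cdots\mathcal C_{\nu_1}e^{s_1\mathcal L}\omega\big),\qquad I_\nu(h)=\int_{t_1<\dots<t_j}h\;dy_{\nu_1}(t_1)\cdots dy_{\nu_j}(t_j).$$
Iterating the linear form of (1) gives the density $Z_T$ of the record on $[0,T]$ with respect to Wiener measure [8]. Orthogonality of iterated integrals then gives their means:
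$$Z_T=1+\sum_\nu I_\nu(F_\nu\mathbf 1_{t_j\le T}),\qquad \mathbb E\,I_\nu(h)=\int hF_\nu .\tag{2}$$

### B. Adjoint derivation of the accessible observables

At zero delays the generator disappears from $F_\nu$:
$$F_\nu(0)=\mathrm{Tr}(\rho A_\nu),\qquad A_\nu=\mathcal C_{\nu_1}^*\circ\dots\circ\mathcal C_{\nu_j}^*(I).$$
Let $\mathcal O_k$ be the real span of $I$ and of the $A_\nu$ with $|\nu|\le k$. The *order* of a Hermitian operator $A$ is the least $k$ such that $A\in\mathcal O_k$, and is infinite if there is none. For $A$ of order $1\le k<\infty$, write
$$A=a_0I+\sum_{1\le|\nu|\le k}a_\nu A_\nu,\qquad \kappa(A)=\sum_{|\nu|=k}a_\nu^2,\tag{3}$$
choosing the decomposition that minimizes $\kappa(A)$. Both $k$ and $\kappa(A)$ follow from the $C_\ell$ by linear algebra. Our error bar is
$$\sigma_N^2(A,\Lambda)=\frac{\kappa(A)}{k!\,N}\left(\frac{2\Lambda\log N}{\pi}\right)^k .\tag{4}$$

### C. Quantum-state tomography

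Fix $\Lambda'>\Lambda$ and put
$$\delta=\frac{\Lambda'-\Lambda}{3},\qquad R=\Lambda+2\delta,\qquad \Omega=\frac{2\Lambda'}{\pi}\log N,\qquad \phi(z)=\frac{\Omega}{R}\arctan\frac{R}{z+\delta}.$$
Define real windows $w_j(s_1,\dots,s_j)$ by their Laplace transforms
$$\widehat w_j(z_1,\dots,z_j)=\int_{b_i\ge0,\ \sum b_i\le1}\ \prod_{i=1}^j\phi(z_i)e^{-b_i\phi(z_i)}\,db .\tag{5}$$
For example, $\widehat w_1=1-e^{-\phi}$. From each record, of duration $T=2\delta^{-1}\log N$, compute
$$X=a_0+\sum_{1\le|\nu|\le k}a_\nu\,I_\nu\big(w_{|\nu|}\mathbf 1_{t_{|\nu|}\le T}\big).\tag{6}$$
The estimator $\widehat A$ is the average of $X$ over the $N$ records.

**Theorem 1.** *Let $A$ have order $1\le k<\infty$. As $N\to\infty$, uniformly over $\mathfrak M_\Lambda$, the bias of $\widehat A$ is $o(N^{-1/2})$, its mean squared error is $(1+o(1))\,\sigma_N^2(A,\Lambda')$, and*
$$\frac{\widehat A-\mathrm{Tr}(\rho A)}{\sigma_N(A,\Lambda')}$$
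*converges in law to a standard Gaussian variable.*

The interval $\widehat A\pm2\sigma_N(A,\Lambda')$ therefore has asymptotic coverage above 95%, whatever the rank of $\rho$ and the dimension of $B$.

To state optimality, let
$$\mathcal E_N(A)=\inf_{\widetilde A}\ \sup_{\mathfrak M_\Lambda}\ \mathbb E\big(\widetilde A-\mathrm{Tr}(\rho A)\big)^2,$$
where $\widetilde A$ ranges over all functions of $N$ records of infinite duration.

**Theorem 2.** *Suppose that $\Lambda>\Lambda_0:=(72+d^2/2)\Gamma$. If $A$ has order $1\le k<\infty$, then*
$$\Big(1-\frac{\Lambda_0}{\Lambda}\Big)^k\le\liminf_{N\to\infty}\frac{\mathcal E_N(A)}{\sigma_N^2(A,\Lambda)}\le\limsup_{N\to\infty}\frac{\mathcal E_N(A)}{\sigma_N^2(A,\Lambda)}\le1 .\tag{7}$$
*If $A$ has infinite order, two models in $\mathfrak M_\Lambda$ have the same record law and different values of $\mathrm{Tr}(\rho A)$.*

The lower bound comes from an environment acting as a timer, which erases the system at a random instant correlated with its initial state. For each $N$, the law of the generator is fixed in this construction and may be disclosed to the estimator.

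The next statement shows that time independence is essential to the nearly parametric rate, whereas infinite time resolution is not.

**Proposition 3.** *Let $A$ have order $1\le k<\infty$.*

*(i) If $\Lambda>\Lambda_0$ and the class is enlarged to measurable time-dependent generators with $\|\mathcal L_t\|\le\Lambda$, the minimax mean squared error is of exact order $N^{-2/(k+2)}$.*

*(ii) For every $\beta>0$ there is $c(k,\beta)>0$ with the following property. If only the increments of $y$ over bins of fixed width $h\le c(k,\beta)/\Lambda$ are recorded, some estimator has mean squared error $O(N^{-1+\beta})$, uniformly over $\mathfrak M_\Lambda$.*

### D. Consequences for MaxLike and for a fluorescent qubit

MaxLike alone does not have this robustness. Take a qubit with $C=\sqrt\gamma\,\sigma_z/2$, and a nominal model with no other dynamics. The likelihood of the Bloch coordinate $z$ is proportional to $1+z\tanh(\sqrt\gamma\,y_T)$. Its logarithmic derivative at $z=1$ is $(1-e^{-2\sqrt\gamma\,y_T})/2$. Suppose that the qubit starts at $z=1$ but actually relaxes, however slowly. Then $y_T\le W_T+\sqrt\gamma\,T$, strictly with positive probability, so this derivative has negative mean. By concavity and the law of large numbers, the MaxLike estimate stays away from $1$ as $N\to\infty$.

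Theorem 1 provides a repair. Project the MaxLike value $\mathrm{Tr}(\rho_{ML}A)$ onto the interval $\widehat A\pm z_N\sigma_N(A,\Lambda')$, where $z_N\to\infty$ arbitrarily slowly. Under any model of $\mathfrak M_\Lambda$ for which MaxLike has error $O(N^{-1/2})$ in probability, the projection is inactive with probability tending to one. Under every model of $\mathfrak M_\Lambda$, the error is $O(z_N\sigma_N)$.

For the heterodyne fluorescence of [1], we have $C_1=\sqrt g\,\sigma_-$ and $C_2=iC_1$, with $g=\eta/(2T_1)$. Then
$$A_1=\sqrt g\,\sigma_x,\quad A_2=\sqrt g\,\sigma_y,\quad A_{11}=A_{22}=g(I+\sigma_z),\quad A_{12}=A_{21}=0 .$$
Thus $\sigma_x$ and $\sigma_y$ have order one, and $\sigma_z$ has order two. Their variances are $\Omega/(gN)$ and $\Omega^2/(4g^2N)$ respectively. The whole Bloch vector is recovered from the single calibrated number $g$ and a bound on the other rates.

## III. Adaptation to many-body systems

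### A. Local dynamics

Consider any finite set of finite-dimensional sites, in an arbitrary initial state. The generator is time independent and has the form $\mathcal L=\sum_e\mathcal L_e$. Each $\mathcal L_e$ is a Lindblad generator acting on at most $q$ sites, and
$$\sum_{e\ni i}\|\mathcal L_e\|_\diamond\le J\quad\text{for every site }i .\tag{8}$$
Neither the terms nor the interaction graph are known. Some sites are qubits monitored along the three Pauli axes: $C_\ell=\sqrt{\gamma_\ell}\,\sigma_\ell/2$, where $\ell$ labels a qubit and an axis, and $\gamma\le\gamma_\ell\le J$. The other sites are hidden.

### B. Tomography of Pauli strings

Let $p_n$ be the orthonormal polynomials for the measure $kt^{k-1}dt$ on $[0,1]$. For a target accuracy $\epsilon$, put
$$\tau=\frac1{8qJ},\qquad m=2k+\lceil\log_2\epsilon^{-1}\rceil,\qquad K(t)=\sum_{n=0}^mp_n(0)p_n(t).$$
A string $\sigma_{\ell_1}\cdots\sigma_{\ell_k}$ on distinct monitored qubits is estimated by a median of means of
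$$X=\frac{1}{\tau^k\sqrt{\gamma_{\ell_1}\cdots\gamma_{\ell_k}}}\int_0^\tau K(t/\tau)\;d\big(y_{\ell_1}(t)\cdots y_{\ell_k}(t)\big).\tag{9}$$
This is a single integral of $k$ signals, and no many-body filter has to be solved.

**Theorem 4.** *For $0<\epsilon\le1/3$ and $k\ge1$, let*
$$\mathcal N(c)=\frac1{\epsilon^2}\left[c\,\frac J\gamma\Big(1+\frac{\log(1/\epsilon)}k\Big)^2\right]^k .$$
*There are universal constants $c_0,c_1>0$ such that the following holds.*

*(i) Under (8), $\mathcal N(c_1q)\log(2M/\alpha)$ records of duration $\tau$ suffice to estimate any $M$ Pauli strings of weight at most $k$ on the monitored qubits, all within $\epsilon$, with probability at least $1-\alpha$. If $k\ge2$, this remains true when the rates $\gamma_\ell\in[\gamma,J]$ are unknown.*

*(ii) If $J\ge288\gamma$, there is a network with $q=2$, all rates equal to $\gamma$, and a known generator, on which estimating one string of weight $k$ within $\epsilon$, with probability $2/3$ for every initial state, requires at least $\mathcal N(c_0)$ records.*

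Suppose that $q$ and $J/\gamma$ are fixed and that $n$ qubits are monitored. Then all strings of weight $O(\log n)$ are obtained to inverse-polynomial accuracy from polynomially many records. Taking $k=n$ and accuracy $2^{-n}\epsilon$ for each string gives the full state of these qubits from $2^{O(n)}$ records, for any trace-norm accuracy $\epsilon\ge2^{-O(n)}$. Neither task requires the Hamiltonian, the decoherence or the detector efficiencies.

## IV. Concluding remarks

For bounded time-independent dynamics, ignorance of the model need not produce a systematic error. It can be exchanged for a logarithmic increase in variance, with an exponent and a coefficient that are read off the measurement operators.

The measurement operators must be known, apart from the rates in Theorem 4, and must act from time $0$. Theorem 1 is asymptotic in $\log N$, so (4) may be approached slowly, and we have not tested the estimators on experimental data. We do not know whether the factor $(1-\Lambda_0/\Lambda)^k$ in (7) can be removed. Finally, the lower bounds on the rates use classical initial correlations with the environment, and that of Theorem 4 uses trees of hidden sites. Better rates may be possible for uncorrelated preparations or on a prescribed lattice.

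## Appendix A: Moment bounds

For functions of the record, $\mathbb E_0$ and $\|\cdot\|_p$ refer to Wiener measure. Put $c_\nu=\prod_i2\|C_{\nu_i}\|$. Channels contract the trace norm, so $|F_\nu|\le c_\nu$. Also $\sum_{|\nu|=j}c_\nu^2=\Gamma^j$.

The density $Z_T$ is the stochastic exponential of $\sum_\ell\int m_\ell\,dy_\ell$, and $\sum_\ell m_\ell^2\le\Gamma$. Hence
$$\mathbb E_0Z_T^p\le e^{p(p-1)\Gamma T/2}\qquad(p\ge1\text{ or }p\le0).\tag{A1}$$
For a sum $Y$ of iterated integrals of length $j$, hypercontractivity [14, Chap. 5] gives
$$\|Y\|_p\le(p-1)^{j/2}\|Y\|_2\qquad(p\ge2).\tag{A2}$$

For long records we use instead the following bound, valid for $|\nu|=j$ and any $a>0$:
$$\big(\mathbb E\,I_\nu(h)^2\big)^{1/2}\le\big(1+\sqrt{j\Gamma/(2a)}\big)^j\,\|e^{at_j}h\|_{L^2}.\tag{A3}$$
To prove it, let $U$ be adapted and write $dy_\ell=dW_\ell+m_\ell\,dt$. The Itô isometry and the Cauchy–Schwarz inequality give
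$$\Big(\mathbb E\Big|\int U\,dy_\ell\Big|^2\Big)^{1/2}\le\big(1+\sqrt{j\Gamma/(2a)}\big)\Big(\int e^{2at/j}\,\mathbb EU_t^2\,dt\Big)^{1/2}.$$
Apply this $j$ times and use $t_1+\dots+t_j\le jt_j$.

Both (A1) and (A3) pass to mixtures, by convexity and by conditioning respectively.

## Appendix B: Asymptotics underlying Theorem 1

**The windows.** For $r>0$ and $s\notin[-ir,ir]$, let
$$\varphi_r(s)=\frac1{2r}\int_{-r}^r\frac{dx}{s-ix}=\frac1r\arctan\frac rs,\qquad\varphi_0(s)=\frac1s .$$
The quantity $2r\,\mathrm{Re}\,\varphi_r(s)$ is the angle subtended at $s$ by $[-ir,ir]$, with the sign of $\mathrm{Re}\,s$. This angle is a right angle on the circle $|s|=r$. Therefore
$$\begin{aligned}\mathrm{Re}\,\varphi_r(s)&\ge\pi/(4r)&&\text{if }|s|\le r\text{ and }\mathrm{Re}\,s>0,\\ \mathrm{Re}\,\varphi_r(s)&\ge-\pi/(4r)&&\text{if }|s|>r\text{ or }\mathrm{Re}\,s>0 .\end{aligned}\tag{B1}$$

The Laplace transform identifies $L^2(\mathbb R_+)$ with the Hardy space $H^2$ of the right half-plane. Define $\mathcal H_r$ by
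$$\widehat{\mathcal H_rg}=\varphi_r\cdot(\widehat g\circ\varphi_r).$$
Then $\mathcal H_0g(t)=\int g(b)J_0(2\sqrt{bt})\,db$ is the Hankel transform, which is unitary.

We use a theorem of Elliott and Jury [15]: for a holomorphic self-map $\psi$ of the right half-plane, composition with $\psi$ has norm $\sup_s(\mathrm{Re}\,s/\mathrm{Re}\,\psi(s))^{1/2}$ on $H^2$. The operator $\mathcal H_r$ is $\mathcal H_0$ followed by composition with $\psi=1/\varphi_r$. Jensen's inequality gives $|\varphi_r|^2\le\mathrm{Re}\,\varphi_r/\mathrm{Re}\,s$, that is, $\mathrm{Re}\,\psi\ge\mathrm{Re}\,s$. Hence $\|\mathcal H_r\|\le1$.

As $r\to0$ the Laplace transforms converge pointwise, so $\mathcal H_r\to\mathcal H_0$ weakly. Contractions that converge weakly to a unitary converge strongly, and so do their tensor powers. Let $u_{j,r}$ be the image under $\mathcal H_r^{\otimes j}$ of the indicator of the unit simplex. Then
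$$u_{j,r}\to u_{j,0}\ \text{ in }L^2,\qquad\|u_{j,r}\|^2\le\|u_{j,0}\|^2=1/j!\,.\tag{B2}$$
With $r=R/\Omega$, definition (5) reads
$$w_j(s)=\Omega^je^{-\delta t_j}u_{j,r}(\Omega s).$$
By (A3) with $a=\delta/2$, removing the cutoff at $T$ changes $X$ by $O(\Omega^{k/2}/N)$ in root mean square. We may therefore ignore this cutoff.

**Bias.** The spectrum of $-\mathcal L$ lies in the half-disc $\{|z|\le\Lambda,\ \mathrm{Re}\,z\ge0\}$. Consider the boundary of $\{|z|\le\Lambda+\delta/2,\ \mathrm{Re}\,z\ge-\delta/2\}$. There $\|(z+\mathcal L)^{-1}\|\le2/\delta$, by the Neumann series on the arc and by $\|e^{t\mathcal L}\|\le1$ on the segment. Cauchy's formula for each exponential gives
$$F_\nu(s)=\int e^{-z\cdot s}\mu(dz),\tag{B3}$$
where each $z_i$ runs over this contour and the total variation of $\mu$ is bounded uniformly over $\mathfrak M_\Lambda$.

The factor $e^{-\delta t_j}$ in $w_j$ justifies Fubini's theorem, so
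$$\int w_jF_\nu-F_\nu(0)=\int(\widehat w_j-1)\,d\mu .$$
On the contour, $|\phi|\le2\Omega/\delta$, and (B1) gives $\mathrm{Re}\,\phi\ge\pi\Omega/(4R)$. The integrand of (5) has integral one over $\mathbb R_+^j$, so $1-\widehat w_j$ is its integral over $\sum b_i>1$. Consequently
$$|1-\widehat w_j|=O\big(\Omega^je^{-\pi\Omega/(4R)}\big)=O\big(\Omega^jN^{-\Lambda'/(2R)}\big)=o(N^{-1/2}),$$
because $\Lambda'>R$.

**Variance and limit law.** Put $\tau=\Omega^{-1/2}$ and $X'=\sum_{|\nu|=k}a_\nu I_\nu(w_k\mathbf 1_{t_k\le\tau})$. By (A3) with $a=\delta$, and by (B2),
$$\mathbb E(X-X')^2=O(\Omega^{k-1})+O\Big(\Omega^k\int_{t_k>\sqrt\Omega}u_{k,r}^2\Big)=o(\Omega^k).$$
By orthogonality and (B2), $\mathbb E_0X'^2=(1+o(1))\,\kappa(A)\Omega^k/k!$. By (A1) and (A2),
$$|\mathbb EX'^2-\mathbb E_0X'^2|\le\|X'\|_4^2\,\|Z_\tau-1\|_2=o(\Omega^k),\qquad\mathbb EX'^4\le\|X'\|_8^4\,\|Z_\tau\|_2=O(\Omega^{2k}).$$
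Since $\mathbb EX$ is bounded, $\mathrm{Var}\,X=(1+o(1))\,\kappa(A)\Omega^k/k!$. Lyapunov's central limit theorem applies to the average of $X'$, and the centred average of $X-X'$ is negligible. All these estimates are uniform over $\mathfrak M_\Lambda$. ∎

## Appendix C: Hidden timers underlying Theorem 2

The upper bound in (7) follows from Theorem 1 by letting $\Lambda'\to\Lambda$.

### 1. The reference model

Let
$$\mathcal R(X)=\mathrm{Tr}(X)\,I/d,\qquad\mathcal L_0=\lambda_0(\mathcal R-\mathrm{id}),\qquad\lambda_0=d^2\Gamma/4 .$$
For any Hilbert–Schmidt orthonormal basis $(V_i)$, we have $\mathcal R-\mathrm{id}=d^{-1}\sum_i\mathcal D[V_i]$. Choosing $V_1\propto C_\ell$ shows that $d\,\mathrm{Tr}(C_\ell^\dagger C_\ell)(\mathcal R-\mathrm{id})-\mathcal D[C_\ell]$ is a Lindblad generator. Summing over $\ell$ shows that $\mathcal L_0$ is admissible.

Write $F^0_\nu$ and $F^\Delta_\nu$ for its correlation functions started from $I/d$ and from a Hermitian operator $\Delta$. The adjoint $\mathcal L_0^*$ preserves every $\mathcal O_j$, and acts as $-\lambda_0$ modulo multiples of $I$.

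If $A$ has infinite order, choose $\Delta$ orthogonal to all the $\mathcal O_j$, with $\mathrm{Tr}(\Delta A)=1$. All the $F_\nu^\Delta$ vanish. By (2), the states $I/d\pm x\Delta$, with $x$ small, give the same record law. This proves the last assertion of the theorem.

Now let $A$ have order $k$. By Lagrange multipliers, the minimizing coefficients in (3) satisfy $a_\nu=\mathrm{Tr}(\Delta'A_\nu)$ for $|\nu|=k$, with some $\Delta'\perp\mathcal O_{k-1}$. Put $\Delta=\Delta'/\kappa(A)$. Then $\mathrm{Tr}\,\Delta=0$, $\mathrm{Tr}(\Delta A)=1$, and
$$F^\Delta_\nu=0\ \text{ for }|\nu|<k,\qquad\sum_{|\nu|=k}(F_\nu^\Delta)^2=\frac{e^{-2\lambda_0t_k}}{\kappa(A)} .\tag{C1}$$

### 2. Information left by an erasure

A *timer* is an unmonitored system with autonomous dynamics and an on/off flag. It rings at most once, at a random time $\theta\in(0,\infty]$, through a jump that switches the flag off. We compose this jump with the reset $\mathcal R$ of $S$. We also add an independent Poisson clock of rate $\lambda\ge12\Gamma$, whose ticks reset $S$ and switch the flag off. Between these events $S$ evolves under $\mathcal L_0$. The law of $\theta$ will always be computed without the clock.

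The timer is not influenced by $S$. Expanding in jumps therefore shows that the record law is the average, over these event times, of the law with resets inserted. We disclose the first tick $\zeta$ to the estimator, which can only help it. The increments after $\zeta$ are then independent of the past and of the initial state, and can be discarded.

Let $\mathbb P_0$ be the law of $(\zeta,y|_{[0,\zeta]})$ for the state $I/d$ with the flag off. Let $\xi$ be a finite signed measure on timers, with total mass one and total variation $\|\xi\|$. Let $\mathbb Q$ be the signed law obtained by linearity from $\Delta\otimes\xi$. Define
$$f(t)=\int\mathrm{Prob}_u(\theta>t)\,\xi(du),\qquad\mathcal I(f)=\int\Big(\frac{d\mathbb Q}{d\mathbb P_0}\Big)^2d\mathbb P_0 .$$

**Lemma.** *(a) With a constant $c(k)$ depending only on $k$,*
$$\mathcal I(f)\le c(k)\,\|\Delta\|_{\rm tr}^2\,\Gamma^k\int_0^\infty f^2\,t^{k-1}e^{-\lambda t/2}\,dt .$$
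*(b) If $f_\Omega(\cdot/\Omega)\to v$ in $L^2(t^{k-1}dt)$ as $\Omega\to\infty$, then*
$$\limsup\ \Omega^k\,\mathcal I(f_\Omega)\le\frac1{\kappa(A)}\int_0^\infty v^2\frac{t^{k-1}}{(k-1)!}\,dt .$$

*Proof.* Given $\zeta=T$, let $Z_T$ and $D_T$ be the Wiener densities of $\mathbb P_0$ and $\mathbb Q$. Then $\mathcal I(f)=\|D\|_*^2$, where
$$\|G\|_*^2=\int_0^\infty\lambda e^{-\lambda T}\,\mathbb E_0\big[G_T^2/Z_T\big]\,dT .$$
A reset between $t_i$ and $t_{i+1}$ factorizes a correlation function, and $I/d$ is stationary. The kernels of $D_T$ in the expansion (2) are therefore
$$D_\nu=\sum_{i=k}^{j}\big(f(t_i)-f(t_{i+1})\big)\,F^\Delta_{\nu_1\dots\nu_i}(t_1,\dots,t_i)\,F^0_{\nu_{i+1}\dots\nu_j}(t_{i+1},\dots,t_j).\tag{C2}$$
Here $f(t_{j+1})$ is read as $0$, and the empty correlation function $F^0$ as $1$.

Suppose that the kernels of some $G$ satisfy $|G_\nu|\le c_\nu\sum_{i=n}^j|h(t_i)|$, with $n\ge1$. Its component $G^{(j)}$ of length $j\ge n$ obeys
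$$\|G^{(j)}\|_2^2\le j\,\Gamma^j\sum_{i=n}^j\int_0^Th^2\,\frac{t^{i-1}(T-t)^{j-i}}{(i-1)!\,(j-i)!}\,dt\le j\,\Gamma^j\frac{T^{j-n}}{(j-n)!}\int_0^Th^2t^{n-1}dt .$$
By (A2), $\|G_T\|_4\le\sum_j3^{j/2}\|G^{(j)}\|_2$. Cauchy–Schwarz with weights $j(3/4)^{j-n}$ then gives
$$\|G_T\|_4^2\le c(n)\,\Gamma^ne^{4\Gamma T}\int_0^Th^2t^{n-1}dt .$$
By (A1), $\|1/Z_T\|_2\le e^{3\Gamma T/2}$. Since $\lambda\ge12\Gamma$, integration over $T$ yields
$$\|G\|_*^2\le2c(n)\,\Gamma^n\int_0^\infty h^2t^{n-1}e^{-\lambda t/2}dt .\tag{C3}$$
Taking $n=k$ and $h=2\|\Delta\|_{\rm tr}f$ proves (a).

For (b), fix $\tau>0$ and split (C2) into four parts.

1. The terms containing $f(t_i)$ with $i>k$. By (C3) with $n=k+1$, their squared norm is $o(\Omega^{-k})$. Indeed, $\Omega^kf^2t^{k-1}dt$ has bounded mass and concentrates at $0$, where the bounded function $te^{-\lambda t/2}$ vanishes.
2. The term containing $f(t_k)$, restricted to $t_k>\tau$. By (C3) with $n=k$, its squared norm is $o(\Omega^{-k})$.
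3. The same term restricted to $j>k$ and $t_{k+1}\le\tau$. Its component of length $j$ has squared $L^2$ norm at most a constant times $\tau\Omega^{-k}\Gamma^jT^{j-k-1}/(j-k-1)!$. Summing as above gives a squared norm $O(\tau\Omega^{-k})$.
4. The rest, where exactly $k$ times lie in $[0,\tau]$.

The last part is a product $YZ'$. Here
$$Y=\sum_{|\nu|=k}I_\nu\big(f(t_k)F_\nu^\Delta\mathbf 1_{t_k\le\min(\tau,T)}\big),$$
and $Z'$ is the stationary density of the increments on $[\tau,T]$, equal to $1$ if $T\le\tau$. Under Wiener measure, $Y$ and $Z'$ are independent and $\mathbb E_0Z'=1$. By (A2),
$$\mathbb E_0\big[Y^2Z'^2/Z_T\big]\le\|Y\|_2^2\,\big(1+3^k\|Z'^2/Z_T-Z'\|_2\big).$$

The last norm does not depend on $\Omega$. It is at most $2e^{10\Gamma T}$, by (A1) and Hölder's inequality. It tends to zero with $\tau$, because $Z'\to Z_T$ in $L^2$ by (2) and all the moments in (A1) stay bounded. By dominated convergence, its average over $T$ also tends to zero. Finally, (C1) gives
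$$\|Y\|_2^2\le\frac1{\kappa(A)}\int f^2\frac{t^{k-1}}{(k-1)!}\,dt .$$
Apply the triangle inequality, let $\Omega\to\infty$, and then let $\tau\to0$. ∎

We now turn $\xi$ into a family of physical models. Fix $0<\beta<1$. With probability $1-\beta$, start from $I/d$ with the flag off. With probability $\beta$, draw a timer from $|\xi|/\|\xi\|$ and prepare $S$ in the state
$$I/d\pm x\,\|\xi\|\,\Delta/\beta,$$
with the sign of $\xi$ at that timer. These are states for $|x|\le x_*=\beta/(d\|\Delta\|\|\xi\|)$.

In this family $\mathrm{Tr}(\rho A)=\mathrm{Tr}(A)/d+x$. The law of the data is affine in $x$, has derivative $\mathbb Q$, and dominates $(1-\beta)\mathbb P_0$. Its Fisher information is thus at most $\mathcal I(f)/(1-\beta)$.

The van Trees inequality [16] bounds the Bayes risk below by the inverse of the sum of the mean Fisher information of the data and the Fisher information of the prior. The squared-cosine prior on $[-x_*,x_*]$ has information $\pi^2/x_*^2$. The minimax risk on this family is therefore at least
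$$\left(\frac{N\,\mathcal I(f)}{1-\beta}+\frac{\pi^2}{x_*^2}\right)^{-1}.\tag{C4}$$

### 3. The least favourable function $f$

For the rest of this appendix, set
$$\lambda=12\Gamma,\qquad R=\Lambda-\Lambda_0,\qquad0<R'<R,\qquad\Omega=\frac{2R'}\pi\log N,\qquad r=\frac R\Omega,\qquad c=\frac{2\lambda}R .$$
Take a smooth, nonzero $\chi\ge0$ with compact support in $(0,1)$, and define
$$g_r(t)=e^{-crt}\,\mathcal H_r\chi(t),\qquad v_r=(-\partial_t)^{k-1}g_r,\qquad f(t)=\frac{v_r(\Omega t)}{v_r(0)} .$$
The Laplace transform of $g_r$ is $G_r(s)=\Psi(\varphi_r(s+cr))$, where $\Psi(z)=z\widehat\chi(z)$ is entire. It is holomorphic outside the segment $-cr+[-ir,ir]$ and vanishes at infinity. For any contour surrounding this segment,
$$v_r(t)=\frac1{2\pi i}\oint(-s)^{k-1}e^{st}G_r(s)\,ds .\tag{C5}$$
We use three contours, for small $r$.

*The unit circle* shows that $v_r\to v_0$ pointwise on $[0,\infty)$, where
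$$v_0(t)=\int\chi(b)\,(b/t)^{(k-1)/2}J_{k-1}(2\sqrt{bt})\,db .$$

*The boundary of the left unit half-disc* gives uniform decay. For $s=ix$, the function $\varphi_r(s+cr)$ has positive real part. By scaling, its modulus is comparable to $(|x|+r)^{-1}$ and its $n$th derivative is $O((|x|+r)^{-1-n})$. The function $\Psi$ and its derivatives decay faster than any power in the right half-plane. Hence every derivative of $G_r$ is bounded on the vertical side, uniformly in $r$. The same is immediate on the arc. Integration by parts in (C5) gives $|v_r(t)|=O((1+t)^{-n})$ for every $n$, uniformly in $r$.

It follows that $f(\cdot/\Omega)\to v=v_0/v_0(0)$ in $L^2(t^{k-1}dt)$. The Hankel transform of order $k-1$ is unitary. With $d\varpi=t^{k-1}dt/(k-1)!$, this gives
$$\int v^2\,d\varpi=\frac{\int\chi^2\,d\varpi}{\big(\int\chi\,d\varpi\big)^2},\tag{C6}$$
which tends to $k!$ as $\chi$ approaches the indicator of $(0,1)$.

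*The third contour* is $s=-(\lambda+z)/\Omega$, where $z$ runs over the boundary of $\{|z-\lambda|\le R+\lambda,\ \mathrm{Re}\,z\ge0\}$. Here $s+cr=(\lambda-z)/\Omega$. At this argument $|\varphi_r|\le\Omega/\lambda$, and (B1) gives $\mathrm{Re}\,\varphi_r\ge-\pi/(4r)$. Since $\chi$ is supported in $(0,1)$, we obtain
$$f(t)=\int e^{-(\lambda+z)t}\mu(dz),\qquad\|\mu\|=O\big(e^{\pi/(4r)}\big)=O\big(N^{R'/(2R)}\big),\tag{C7}$$
with $\mathrm{Re}\,z\ge0$ and $|z|\le R+2\lambda$ on the support of $\mu$.

### 4. Physical realization

For each such $z$, take a qubit that precesses and dephases so that its coherence evolves as $e^{-zt}$. Its generator has the form $X\mapsto-\frac{|z|}2U(X-\sigma_zX\sigma_z)U^\dagger$, with $U$ a diagonal unitary. Its diamond norm is thus at most $|z|$.

Start this qubit on the equator, so that $\langle\sigma_x\rangle_t=\mathrm{Re}\,e^{i\psi-zt}$. At rate $\lambda$, if the flag is on, measure $\sigma_x$, switch the flag off, and ring if the result is $+1$. The ringing density is
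$$\tfrac\lambda2e^{-\lambda t}\big(1+\mathrm{Re}\,e^{i\psi-zt}\big).$$
The difference between the phases $\psi$ and $\psi+\pi$ is $\lambda\,\mathrm{Re}\,e^{i\psi-(\lambda+z)t}$. By (C7), a signed measure of mass zero and variation $O(\|\mu\|)$ therefore has ringing density $-f'$. Adding a unit mass on the timer that is off gives a measure $\xi$ realizing $f$, with $\|\xi\|=O(N^{R'/(2R)})$.

Each full generator has norm at most $2\lambda_0+4\lambda+|z|\le R+2\lambda_0+6\lambda=\Lambda$. The family thus lies in $\mathfrak M_\Lambda$. In (C4), $x_*^{-2}=O(N^{R'/R})$ is negligible compared with $N\Omega^{-k}$. Part (b) of the lemma gives
$$\liminf\ \frac{N\,\mathcal E_N(A)}{\Omega^k}\ge\frac{(1-\beta)\,\kappa(A)}{\int v^2\,d\varpi}.$$
Use (C6), and let $\beta\to0$ and $R'\to R$. This is the lower bound in (7). ∎

## Appendix D: Proof of Proposition 3

**(i)** Let $\tau=N^{-1/(k+2)}$, and use in (6) the windows $w_j=j!\,\tau^{-j}\mathbf 1_{t_j\le\tau}$. Formula (2) remains valid with time-ordered propagators. These are contractions, so $|F_\nu-F_\nu(0)|\le c_\nu\Lambda t_j$. The bias is $O(\tau)$, and (A3) bounds the variance by $O(\tau^{-k}/N)$. This is the upper bound.

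For the lower bound, take a timer that rings at rate $\lambda=12\Gamma$ on $[0,\tau]$ and never afterwards. The generator has norm at most $2\lambda_0+4\lambda<\Lambda$. Give this timer the weight $(1-e^{-\lambda\tau})^{-1}$ in $\xi$, and give the remaining, negative, weight to the timer that is off. Then $0\le f\le1$, $f$ vanishes after $\tau$, and $\|\xi\|=O(1/\tau)$. By part (a) of the lemma and (C4), the risk is at least a constant times $(N\tau^k+\tau^{-2})^{-1}=\tau^2/2$.

**(ii)** Fix a word $\nu$ of length $j\le k$. For $n\in\mathbb N^j$, let $Y_n$ be the product of the increments of $y_{\nu_1},\dots,y_{\nu_j}$ over $j$ distinct bins in increasing order, skipping $n_i$ bins before the $i$th one. The drift is bounded, so $\mathbb EY_n^2$ is bounded uniformly in $n$.

Write (B3) with the circles $|z_i|=2\Lambda$ as contours, and put $x_i=e^{-hz_i}$. Then (2) gives
$$\mathbb EY_n=h^j\int x^n\,\Xi(x)\,\mu(dz),\qquad\Xi(x)=\int_{[0,1]^j}x_1^{u_1}\prod_{i\ge2}x_i^{1+u_i-u_{i-1}}\,du .$$
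The function $\Xi$ does not depend on $h$, is holomorphic near $(1,\dots,1)$, and equals $1$ at that point.

Let $\sum_nb_nx^n$ be the Taylor polynomial of $1/\Xi$ at that point, of total degree $m\ge1$. Cauchy's estimates give a constant $C=C(k)>1$ such that $\sum|b_n|\le C^m$ and, for small $\Lambda h$,
$$\Big|\Xi(x)\sum_nb_nx^n-1\Big|\le(C\Lambda h)^m\quad\text{on the support of }\mu .$$
The empirical mean of $h^{-j}\sum b_nY_n$ therefore estimates $F_\nu(0)$ with mean squared error $O((C\Lambda h)^{2m}+C^{2m}/N)$. Take $m=\lfloor\beta\log N/(2\log C)\rfloor$ and $\Lambda h$ small enough that $C\Lambda h\le C^{-1/\beta}$. Then sum over the words in (3). ∎

## Appendix E: Proof of Theorem 4

### 1. Upper bound

In terms of Jacobi polynomials [17], $p_n(t)=\sqrt{(2n+k)/k}\;P_n^{(k-1,0)}(1-2t)$. Hence
$$p_n(0)^2=\frac{2n+k}k\binom{n+k-1}n^2=\binom{n+k}k^2-\binom{n+k-1}k^2 .$$
The sum over $n$ telescopes. For every polynomial $P$ of degree at most $m$,
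$$\int_0^1KP\;kt^{k-1}dt=P(0),\qquad\int_0^1K^2\,kt^{k-1}dt=\binom{m+k}k^2 .\tag{E1}$$

Distinct channels have no cross-variation. The integral in (9) is thus the sum of $I_\nu(K(t_k/\tau)\mathbf 1_{t_k\le\tau})$ over the $k!$ orderings $\nu$ of $(\ell_1,\dots,\ell_k)$. For each ordering, $c_\nu=\sqrt{\gamma_{\ell_1}\cdots\gamma_{\ell_k}}$, and $F_\nu(0)/c_\nu$ is the desired expectation.

Expand $F_\nu$ in its Taylor series at zero, in the Heisenberg picture. A term $\mathcal L_e^*$ annihilates every operator whose support it does not meet. After $i$ such terms, the support has at most $k+i(q-1)\le q(k+i)$ sites. By (8), the homogeneous part of degree $n$ of $F_\nu/c_\nu$ is bounded, for $t_k\le\tau$, by
$$\frac{t_k^n}{n!}\prod_{i=0}^{n-1}qJ(k+i)=(qJt_k)^n\binom{k+n-1}n\le2^k4^{-n}.$$
Its average at fixed $t_k$ is proportional to $t_k^n$. By (E1), the degrees $1,\dots,m$ do not contribute to $\mathbb EX$. The bias is therefore at most
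$$\binom{m+k}k\frac{2^k4^{-m}}3\le\frac{4^k2^{-m}}3\le\frac\epsilon3 .$$

The marginal law of the $k$ signals is that of the model in which the other channels are unread. So (A1) applies with $\Gamma\le kJ$. Together with (A2) and (E1), this gives
$$\mathbb EX^2\le\|X\|_4^2\,\|Z_\tau\|_2\le\frac{3^ke^{kJ\tau/2}}{(\gamma\tau)^k}\binom{m+k}k^2\le\Big(\frac{26\,qJ}\gamma\Big)^k\Big[e\Big(4+\frac{\log_2\epsilon^{-1}}k\Big)\Big]^{2k}.$$
A median of means and a union bound prove (i) for known rates. Lower weights are covered because $\mathcal N(c_1q)$ increases with $k$.

Unknown rates are estimated from the same records, since $F_{\ell\ell}(0)=\gamma_\ell$ for every state. (Short-time correlators were used to calibrate qubit probes in [18].) Apply the preceding argument with the kernel $K$ of weight two to
$$\tau^{-2}\int_0^\tau K(t/\tau)\,d\big(y_\ell(t)^2-t\big).$$
Only a factor two in the second moment changes. A relative error of order $\epsilon/k$ on each of the at most $kM$ rates changes each normalization in (9) by $1+O(\epsilon)$. It costs
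$$O\Big((qJ/\gamma)^2\,k^2\epsilon^{-2}\log^4(k/\epsilon)\,\log(2kM/\alpha)\Big)$$
records. For $k\ge2$ and $x\ge0$ we have $(1+x/k)^{2k}\ge(1+x/2)^4$, so this cost is absorbed by enlarging $c_1$.

### 2. Lower bound

Put $\lambda=J/8$. One monitored qubit has $\Gamma=3\gamma$, so $\lambda\ge12\Gamma$. We apply the lemma of Appendix C to this qubit, with $A=\sigma_z$, of order one, and $\Delta=\sigma_z/2$.

**A local timer.** Place bits on a complete binary tree. The leaves are static. Any other bit jumps from $0$ to $1$ at rate $\lambda$ once both its children are in state $1$. The root is the flag, with $1$ meaning off, and its jump is the ring. Different timers are different initial configurations of this single dynamics.

Group the root with its two children into one site, and every other pair of siblings into one site. All terms then act on at most two sites. Each hidden site meets at most four terms, each of norm at most $2\lambda$. The terms meeting the monitored qubit have total norm at most $2\lambda_0+4\lambda\le J$. Hence (8) holds.

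For a given configuration, let $\pi(t)$ be the probability that the root is in state $1$. Either $\pi\equiv1$, or the root starts at $0$ and
$$\pi=\mathcal T(\pi_{\rm left}\,\pi_{\rm right}),\qquad\mathcal Tg(t)=\int_0^t\lambda e^{-\lambda(t-u)}g(u)\,du .$$
By induction, a function $\pi$ available at one height is available at all greater heights.

The functions $U_n=e^{-\lambda t}(1-e^{-\lambda t})^n$, familiar from Wild's expansion [19], satisfy
$$U_0=1-\mathcal T(1),\qquad U_n=\sum_{a+b=n-1}\mathcal T(U_aU_b)\quad(n\ge1),$$
as one checks by differentiation. This is the Catalan recursion, and the $n$th Catalan number is at most $4^n$. So $U_n$ is a combination of functions $\pi$ of height $n+1$ whose absolute coefficients sum to at most $2^{n+1}4^n$.

For an integer $m\ge0$ to be chosen, define, with the Legendre polynomials $P_n$,
$$V(x)=\frac1{(m+1)^2}\sum_{n=0}^m(2n+1)P_n(1-2x),\qquad f(t)=e^{-\lambda t}\,V(1-e^{-\lambda t}).$$
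Then $f(0)=1$ and $\lambda\int f^2dt\le\int_0^1V^2dx=(m+1)^{-2}$. The absolute coefficients of $P_n(1-2x)$ sum to $P_n(3)\le6^n$. Hence
$$1-f=\sum_\pi b_\pi\,\pi,\qquad\sum_\pi|b_\pi|\le2\cdot48^m,$$
on a tree of height $m+1$. The function $\pi\equiv1$ does not occur, because $1-f$ and all the other functions $\pi$ vanish at $0$.

Give the corresponding configurations the weights $b_\pi$, and complete the total mass to one with a timer that is off. The resulting $\xi$ realizes $f$. By part (a) of the lemma,
$$2\|\xi\|\le48^{m+1},\qquad\mathcal I(f)\le\frac{C\gamma}{J(m+1)^2},\tag{E2}$$
with $C$ universal.

**Two initial states.** Take $k$ uncoupled copies of the qubit with its tree and its clock. Let $\xi_{\rm off}$ be the unit mass on a timer that is off, and set
$$\omega_x=\Big[\frac I2\otimes\frac{\xi_{\rm off}+|\xi|/\|\xi\|}2\Big]^{\otimes k}+x\,(\Delta\otimes\xi)^{\otimes k}.$$
This diagonal operator is a state when $|x|(2\|\xi\|)^k\le1$, and it gives $\langle\sigma_z^{\otimes k}\rangle=x$. Choose
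$$m+1=\Big\lfloor\frac{\log(1/(3\epsilon))}{k\log48}\Big\rfloor,$$
so that $x=3\epsilon$ is allowed.

If this integer is zero, take instead $\xi=\xi_{\rm off}$ and $m=0$. Then $\omega_x$ is a state for all $|x|\le1$, $f\equiv1$, and the bound on $\mathcal I(f)$ in (E2) still follows from the lemma. In both cases, $m+1$ is at least a universal constant times $1+k^{-1}\log(1/\epsilon)$.

At $x=0$ the law of the data is a product of $k$ factors, each dominating $\mathbb P_0/2$. At $x=3\epsilon$ it differs by $3\epsilon\,\mathbb Q^{\otimes k}$. The chi-squared divergence for one record is therefore at most $9\epsilon^2(2\mathcal I(f))^k$.

A successful estimator separates the two $N$-record laws by at least $1/3$ in total variation. Their chi-squared divergence is then at least $4/9$, so
$$\Big(1+9\epsilon^2\big(2\mathcal I(f)\big)^k\Big)^N\ge\frac{13}9 .$$
Together with (E2), this gives $N\ge\mathcal N(c_0)$. ∎
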